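# Where Greedy Low-Rank Learning Ends: Gradient Flow Beyond a Saddle at Infinity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Luo and Lyu (2021) gave evidence that gradient flow on matrix factorization with infinitesimal initialization is generically equivalent to Greedy Low-Rank Learning (GLRL). We prove that for matrix completion the equivalence fails on open sets of data. It fails even when only one entry is missing and both rank and nuclear norm minimization recover it. On these sets GLRL escapes to infinity in its first phase, and we determine what gradient flow does instead. From initialization scale $\alpha$ it travels a distance of order $\sqrt{\log(1/\alpha)}$, and its fate is decided by a threshold involving the polar factor of the fully observed block. On one side it returns and recovers the ground truth. On the other it stops far away, at a solution of full rank. For a symmetric problem we also find the exact order of the error at every depth $L$: it is $\sqrt{\log(1/\alpha)}$ for $L=2$ and $\alpha^{-(L-2)/(L+2)}$ for $L\ge3$.

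## 1 Introduction

The implicit bias of matrix factorization is usually defined by running Gradient Flow (GF) to convergence and then sending the initialization scale $\alpha$ to zero. Gunasekar et al. (2017) conjectured that this limit minimizes the nuclear norm. Li et al. (2021) disproved the conjecture and proposed an algorithmic description. Their algorithm, GLRL, optimizes at rank one until it converges, adds a small component along the top eigenvector of the negative gradient, and repeats.

**Conjecture 1.1** (Li et al., 2021, informal). For a generic problem, GF with infinitesimal initialization visits the critical points of GLRL and converges to its output.

Their theorems assume regularity conditions, including that each phase of GLRL converges. They leave the justification of these conditions open and suggest a smoothed analysis. For matrix completion, the natural meaning of "generic" is to fix the observed positions and perturb the observed values. We show that in this sense the conjecture is false.

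**Our Contributions.**

- We give open sets of problems with one missing entry on which GLRL never finishes its first phase (Theorem 5.3).
- We describe GF after GLRL has diverged, by an explicit piecewise linear law (Theorem 5.2). The law has two outcomes, exact recovery and unbounded error. Both occur on open sets where convex relaxation succeeds (Theorem 5.4).
- We show that depth can make the error exponentially worse, with matching upper and lower bounds (Theorem 6.1). This result applies to a quarter of all Gaussian rank-two ground truths of size $3\times3$.

## 2 Related Works

**Greedy Learning.** Jin et al. (2023) proved incremental learning under restricted isometry, and Jacot et al. (2021) conjectured it for deep linear networks. Bai et al. (2024) showed that GLRL can differ from GF when the observation graph is disconnected. For connected graphs, including one missing entry, their experiments agree with GLRL and find the lowest rank. All our graphs are connected. In diagonal networks, the logarithms of small coordinates carry information between saddles (Berthier, 2023; Pesme and Flammarion, 2023). We borrow their time scale $\log(1/\alpha)$.

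**Divergence.** The closest work is Razin and Cohen (2020). They use the conserved sign of a determinant to show that all norms can diverge as the loss vanishes. In their example an observed entry is zero, and divergence is how GF approaches the lowest rank. Their lower bound becomes finite when that entry is perturbed. In our main examples the phenomenon is stable under perturbation, and the lowest rank is attained at a unique finite matrix.

Rank-constrained completion is known to have unattained infima and local minima at infinity (Gillis and Glineur, 2011; Josz and Li, 2023). The sign obstruction in Section 6 is classical in factor analysis. Our subject is what such points do to the overparameterized flow, for which they act as saddles.

## 3 Background

**Notations.** We write $\ell=\log(1/\alpha)$ and $\mathcal D(G)=\begin{bmatrix}0&G\\G^\top&0\end{bmatrix}$. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are in decreasing order. Implied constants may depend on the data, the depth and the shape of the initialization. They depend on an auxiliary parameter $\delta$ only when we write $O_\delta$ or $\Omega_\delta$.

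**Gradient Flow.** In symmetric completion, let $Q$ equal the target minus $W$ on observed entries, and zero elsewhere. GF on $W=ZZ^\top$ is
$$\dot Z=QZ,\qquad \dot W=QW+WQ,\qquad W(0)=\alpha W_0,\quad W_0\succ0.\tag{1}$$
For the asymmetric model $X=UV^\top$ with residual $G$, GF is $\dot U=GV$, $\dot V=G^\top U$. This is (1) with $Z=(U;V)$ and $Q=\mathcal D(G)$. We take $Z(0)=\sqrt\alpha Z_0$ for any fixed $Z_0$ of full row rank, such as a square Gaussian matrix. The loss decreases, so $Q$ is bounded and solutions exist for all $t\ge0$.

**The First Phase of GLRL.** Let $Q_0$ be the residual at $W=0$, with eigenvalues $\mu_1>\max(\mu_2,0)$ and unit top eigenvector $\bar v$. Put $t_\alpha=(2\mu_1)^{-1}\log\frac1{\alpha\bar v^\top W_0\bar v}$.

Theorem 5.6 of Li et al. (2021) states the following. The solution of (1) from $\epsilon\bar v\bar v^\top$, at time $t+(2\mu_1)^{-1}\log(1/\epsilon)$, has a limit $W^{\mathrm G}(t)$ as $\epsilon\to0$. Moreover, $W(t_\alpha+t)\to W^{\mathrm G}(t)$ for each fixed $t$ as $\alpha\to0$.

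We say that GLRL *runs away* if $\|W^{\mathrm G}(t)\|\to\infty$. It then has no first critical point and no output.

## 4 Warmup Example

This section is heuristic. Consider a matrix with indices $0,\dots,n$, where $n\ge2$, and one missing entry:
$$Y(w)=\begin{bmatrix}w&b^\top\\a&C\end{bmatrix}.$$
Assume $C$ is invertible. Rotating rows and columns $1,\dots,n$ preserves the problem, so we take $C=\operatorname{diag}(c_1,\dots,c_n)$ with $c_1\ge\dots\ge c_n>0$. Define
$$\pi_i=a_ib_i,\qquad m_j=\sum_i\pi_ic_i^{\,j}.$$
The ground truth is the unique completion of rank $n$, namely $Y=Y(m_{-1})$.

If a rank-one matrix fits $a$ and $b$ and predicts $w$, its loss is $\frac12\|C-ab^\top/w\|_F^2$. For large positive $w$, the flow gives $\frac d{dt}w^2\approx-4m_1$. Thus GLRL drifts outward forever if $m_1<0$.

GF also carries components of size about $\alpha$. The $i$-th grows like $e^{2c_it}$, so it is learned after time about $\ell/(2c_i)$. Until then it contributes $-4\pi_ic_i$ to the drift. Its total contribution is $-2\pi_i\ell$, whatever the size of $c_i$. We therefore expect $w^2\approx-2m_0\ell$ at the end if $m_0<0$, and a return if $m_0>0$.

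The drift of GLRL is governed by $m_1=a^\top Cb$. The fate of GF is governed by $m_0$, in which $C$ is replaced by its polar factor.

## 5 Gradient Flow After GLRL Runs Away

### 5.1 A Threshold Between Recovery and Divergence

Here $\mu_1,\mu_2$ are the top singular values of $Y(0)$. Let $\rho=\mu_2/\mu_1$.

**Assumption 5.1.** (a) $\rho<1$, and $X_{00}\to+\infty$ along the first phase of GLRL. (b) $c_{i+1}/c_i<(1-\rho)/(1+\rho)$ for all $i<n$.

For $\omega\in[1-\rho,1+\rho]^n$ and $s\ge0$, define
$$\psi_\omega(s)=-2\sum_i\pi_i\min(2c_is,\omega_i).$$
Let $\psi^-(s)$ and $\psi^+(s)$ be its minimum and maximum over $\omega$. In particular,
$$\psi^\pm(\infty)=-2m_0\pm2\rho\sum_i|\pi_i|.$$

**Theorem 5.2.** Under Assumption 5.1, the following hold for every $Z_0$ of full row rank.

(i) Suppose $\psi^-(s)>0$ for all $s>0$. Then for small $\alpha$, GF converges to a completion $Y(w_\alpha)$ with $w_\alpha>0$, and
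$$\psi^-(\infty)\le\liminf_{\alpha\to0}\frac{w_\alpha^2}{\ell}\le\limsup_{\alpha\to0}\frac{w_\alpha^2}{\ell}\le\psi^+(\infty).$$
The smallest singular value of this completion tends to $c_n$.

(ii) Suppose $\psi^-(s)>0$ for $0<s\le(1+\rho)/(2c_{n-1})$, and $\psi^+(\infty)<0$. Then $\sup_tX_{00}(t)=\Omega(\sqrt\ell)$, but
$$\lim_{\alpha\to0}\lim_{t\to\infty}X(t)=Y.$$

*Proof sketch.* After projecting out the diverging row, the remaining factors satisfy a perturbed Riccati equation. Its diagonal bounds each learning time from below, and the diagonal of its inverse bounds that time from above. An exact identity converts these times into the growth of $w^2$. If the flow returns, its loss is too small for any critical point other than a global minimizer. Appendix B gives the proof.

### 5.2 Counter-examples to Generic Equivalence

The next theorem supplies Assumption 5.1(a). The higher odd moments choose the direction in which GLRL leaves the origin, and $m_1$ prevents it from stopping. The proof is in Appendix C.

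**Theorem 5.3.** Suppose $\min(|a|,|b|)>3\|C\|_F$, $m_1=0$, and $m_j>0$ for all odd $j\ge3$. Then all sufficiently close data with $m_1<0$ satisfy Assumption 5.1(a). For these data, the flow from $\epsilon\bar v\bar v^\top$ also diverges for every small $\epsilon$.

**Theorem 5.4.** For each $n\ge3$ there are nonempty open sets $\mathcal O_{\rm rec}$ and $\mathcal O_\infty$ of data $(a,b,C)$ with the following properties.

1. On both sets, $Y$ is the unique completion of minimum rank and the unique completion of minimum nuclear norm, and GLRL runs away.
2. On $\mathcal O_{\rm rec}$, GF with infinitesimal initialization converges to $Y$.
3. On $\mathcal O_\infty$, GF fits all observations and predicts $\Theta(\sqrt{\log(1/\alpha)})$ for the missing entry.

The set $\mathcal O_\infty$ also exists for $n=2$, with ground truths arbitrarily close to
$$\begin{bmatrix}0&0&15\\30&4&0\\0&0&1\end{bmatrix},$$
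whose nonzero singular values have ratio about $2$.

*Proof.* Take $c_i=4^{n-i}$. Let $a^\circ,b^\circ$ be positive multiples of $e_1,e_2$ with $|a^\circ|>|b^\circ|>3\|C\|_F$. For these data,
$$\rho^2=\frac{|b^\circ|^2+c_2^2}{|a^\circ|^2+c_1^2},$$
which can be made arbitrarily small. Assumption 5.1(b) holds if $\rho<3/5$. Every small vector $\pi$ is realized by data near $(a^\circ,b^\circ,C)$.

Let $O$ be the rank-$n$ polar factor of $Y$, and let $p,q$ be its unit left and right null vectors. The derivatives of $\|Y(w)\|_*$ in the two directions from the ground truth are $\pm O_{00}+|p_0q_0|$. We have $p_0q_0\ne0$ because $C$ is invertible. At $(a^\circ,b^\circ,C)$, row $0$ and column $0$ lie in different direct summands, so $O_{00}=0$. Continuity and convexity give the nuclear norm claim for all nearby data.

For $n=2$, take $|a^\circ|=30$, $|b^\circ|=15$ and $\pi=\beta(1,-4)$ with $\beta>0$ small. Then $\rho<1/2$ and Theorem 5.3 applies. Decrease $\pi_1$ slightly. Each $\psi_\omega$ now increases until it becomes constant, so case (i) holds.

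For $n\ge3$, fix $\theta\in(0,3)$ and take
$$\pi=\beta\left(0,\dots,0,\tfrac{4-\theta}{16},-1,\theta\right).$$
Then $m_j=\beta\big((4-\theta)16^{j-1}-4^j+\theta\big)$, so Theorem 5.3 applies. At $\omega=(1,\dots,1)$,
$$\psi_\omega\big(\tfrac1{2c_{n-1}}\big)=\tfrac38\beta(4-\theta)>0,\qquad \psi_\omega(\infty)=\tfrac38\beta(4-5\theta).$$
Decrease $\pi_{n-2}$ slightly. Each $\psi_\omega$ now increases, then decreases, then stays constant. If $\rho$ is small enough depending on $\theta$, case (i) holds for $\theta<4/5$ and case (ii) for $\theta>4/5$.

All the conditions used persist under small perturbations of the resulting data. ∎

**Remark 5.5.** For $W_0=I$, padding $Y$ with zeros only pads $X(t)$ with zeros. Every rank-$n$ matrix near a padded one can be rotated into padded form while fixing index $0$. Hence, for this initialization, both outcomes occur on relatively open sets of rank-three matrices of every size $d\ge4$, with $d^2-1$ entries observed.

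## 6 The Cost of Depth

We return to the symmetric setting. Let $L\ge2$ and $P=L/2$. A balanced depth-$L$ factorization started at a positive semidefinite matrix follows
$$\dot W=\sum_{k=0}^{L-1}W^{2k/L}\,Q\,W^{2(L-1-k)/L}.\tag2$$
By Lemma 6.1 of Li et al. (2021), $M=W^{1/P}$ then satisfies $\dot M=QW+WQ$.

**Theorem 6.1.** Observe the off-diagonal entries of a symmetric $3\times3$ matrix. Suppose the three values have negative product, and their smallest modulus $c$ is attained only once. Start (2) at $\alpha W_0$, where $W_0\succ0$ is arbitrary if $L=2$, and $W_0=I$ if $L\ge3$.

Then the first phase of depth-$L$ GLRL diverges. For small $\alpha$, GF converges to a completion with
$$\|W(\infty)\|_F=\begin{cases}\Theta\big(\sqrt{\log(1/\alpha)}\big),&L=2,\\[2pt]\Theta\big(\alpha^{-(L-2)/(L+2)}\big),&L\ge3.\end{cases}$$
The same estimate holds at every time at which the loss $f=\frac12\|Q\|_F^2$ is at most $c^2/2$.

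The proof is in Appendix D. If the ground truth is the Gram matrix of three independent standard Gaussian vectors in $\mathbb R^2$, the hypothesis holds with probability $1/4$. Indeed, the three lines they span cut an angle $\pi$ into three uniform spacings, and the product is negative exactly when all three are acute.

Depth keeps unlearned components small for longer, which is the benefit identified by Li et al. (2021). Here the same delay gives the learned component more time to drift away.

## 7 Conclusion and Future Directions

Perturbing the observed values cannot remove the boundedness assumption from the theory of GLRL. When that assumption fails, the time spent near each saddle can decide the final solution.

Our threshold is sharp as $\rho\to0$, and we have not determined the exact constant at fixed $\rho$. We also leave open divergence in later phases, and how often it occurs under sparse random sampling.

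## A Preliminary Lemmas

We use two standard consequences of the inequality of Łojasiewicz (1965) for gradient flows of analytic functions; see also Appendix G.2 of Li et al. (2021).

- **(Ł1)** A trajectory either tends to infinity or converges to a critical point.
- **(Ł2)** Trajectories starting close enough to a global minimizer converge, and their limits tend to that minimizer as their starting points do.

**Lemma A.1.** Consider (1) with $\mu_1>\max(\mu_2,0)$.

1. $W^{\mathrm G}=zz^\top$, where $\dot z=Qz$ and $e^{-\mu_1t}z(t)\to\bar v$ as $t\to-\infty$. For fixed $t$, $W^{\mathrm G}(t)$ is continuous in the data.
2. For fixed $t$, $\lambda_2(W(t_\alpha+t))=O(\alpha^{1-\mu_2/\mu_1})$. If $Q=\mathcal D(G)$, the second smallest eigenvalue is $\Omega(\alpha^{1+\mu_2/\mu_1})$.

*Proof.* We have $Q-Q_0=O(\operatorname{Tr}W)$, so $\frac d{dt}\operatorname{Tr}W\le2\mu_1\operatorname{Tr}W+O((\operatorname{Tr}W)^2)$. Consequently
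$$\operatorname{Tr}W(t)\le2e^{2\mu_1t}\operatorname{Tr}W(0)\tag3$$
as long as the right side is below a small constant.

Apply (3) to the rank-one trajectories defining $W^{\mathrm G}$. Variation of constants and dominated convergence give
$$z(t)=e^{\mu_1t}\bar v+\int_{-\infty}^te^{(t-s)Q_0}(Q(s)-Q_0)z(s)\,ds.$$
The integrand is cubic in $z$. On $(-\infty,-T]$ with $T$ large, this is a contraction equation for the bounded function $e^{-\mu_1t}z(t)$, and it depends continuously on the data. Item 1 follows.

For item 2, write $W=\alpha\Phi W_0\Phi^\top$, where $\dot\Phi=Q\Phi$ and $\Phi(0)=I$. By (3) and the boundedness of $Q$, $\int_0^{t_\alpha+t}\|Q-Q_0\|=O(1)$. Hence at time $t_\alpha+t$,
$$\sigma_1(\Phi)\sigma_2(\Phi)\le\exp\int\big(\lambda_1(Q)+\lambda_2(Q)\big)=O\big(e^{(\mu_1+\mu_2)t_\alpha}\big).$$
Since $W^{\mathrm G}(t)\ne0$, we have $\sigma_1(\Phi)=\Omega(e^{\mu_1t_\alpha})$. Thus $\sigma_2(\Phi)^2=O(\alpha^{-\mu_2/\mu_1})$. If $Q=\mathcal D(G)$, then $\Phi$ preserves the form $\operatorname{diag}(I,-I)$, so its singular values come in reciprocal pairs. ∎

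The next lemma is a standard fact about exponential dichotomies (Coppel, 1978).

**Lemma A.2.** Let $D=T_0\operatorname{diag}(d_j)T_0^\top$, with $T_0$ orthogonal and the $d_j$ distinct. Let $E(t)=O(\delta)$ be continuous on an interval. For small $\delta$ there are $T(t)=T_0+O(\delta)$ and a diagonal $\Lambda(t)=\operatorname{diag}(d_j)+O(\delta)$ with $\dot T=(D+E)T-T\Lambda$.

*Proof.* Assume $T_0=I$ and extend $E$ by zero to $\mathbb R$. Seek column $j$ as $e_j+z$ with $z\perp e_j$, and set $\Lambda_{jj}=d_j+e_j^\top E(e_j+z)$. The required equation is
$$\dot z=(D-d_j)z+(I-e_je_j^\top)E(e_j+z)-\big(e_j^\top E(e_j+z)\big)z.$$
On $e_j^\perp$, the matrix $D-d_j$ has no zero eigenvalue. Thus $\dot z=(D-d_j)z+\varphi$ has a unique bounded solution for each bounded $\varphi$, of size $O(\sup|\varphi|)$. The contraction principle gives a solution $z=O(\delta)$. ∎

## B Proof for Theorem 5.2

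### B.1 Estimates for Large $w$

The subscript $*$ stands for the indices $1,\dots,n$. Write
$$X=\begin{bmatrix}w&\hat b^\top\\\hat a&X_{**}\end{bmatrix},\qquad G=\begin{bmatrix}0&g^\top\\h&\Gamma\end{bmatrix},\qquad A=UU^\top,\qquad B=VV^\top.$$
All entries of $X$ other than $w$ are bounded. Let $u_0^\top,v_0^\top$ be the zeroth rows of $U,V$. Let $\gamma=\|\dot Z\|_F$, so that $\int\gamma^2=O(1)$.

The matrix $\Delta=U^\top U-V^\top V$ is conserved (Arora et al., 2018). It is $O(\alpha)$ for GF and zero for GLRL. The following lemma applies to both.

**Lemma B.1.** The following hold while $w$ exceeds a sufficiently large constant.

1. $A_{00}$ and $B_{00}$ equal $w+O(1)$. All other entries of $A,B$ are bounded, and $A_{*0}=\hat a+O(w^{-1/2})$.
2. From any time at which $\gamma\le1$ onward, $|g|+|h|=O(w^{-1/2})$.
3. The quantity $H=A_{00}^2-2|\hat b|^2=w^2+O(w)$ satisfies $\dot H=O(\|G\|)$. When item 2 applies,
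$$\dot H=-4a^\top\Gamma b+O(w^{-1/2}).\tag4$$

*Proof.* We have $A^2=XX^\top+U\Delta U^\top$. Entry $(i,j)$ of the last term is $O(\alpha\sqrt{A_{ii}A_{jj}})$. For $i\ge1$, entry $(i,i)$ gives $\sum_jA_{ij}^2=O(1+A_{ii})$, so row $i$ is bounded. Entry $(0,0)$ then gives $A_{00}=w+O(1)$. The entries $(*,0)$ give $A_{00}A_{*0}=w\hat a+O(\sqrt w)$. The argument for $B$ is the same.

From $\dot X=GB+AG$ and $\dot U=GV$,
$$\dot A_{00}=2g^\top\hat b,\qquad -\dot g=\frac{d\hat b}{dt}=(A_{00}I+B_{**})g+\Gamma^\top A_{*0}.\tag5$$
When $\gamma\le1$, the identity $\dot V_*=gu_0^\top+\Gamma^\top U_*$ gives $A_{00}|g|^2=O(1)$. By (5),
$$\tfrac d{dt}\big(A_{00}|g|^2\big)\le-2A_{00}^2|g|^2+O(1+A_{00}|g|).$$
This is negative when $A_{00}|g|^2\ge1$ and $w$ is large. The same argument applies to $h$, which proves item 2.

Finally, (5) gives the exact identity $\dot H=-4A_{*0}^\top\Gamma\hat b-4\hat b^\top B_{**}g$, which proves item 3. ∎

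### B.2 The Learning Times

Fix a small $\delta>0$, and take $\alpha$ small depending on $\delta$. Choose a time $T_\delta$ at which GLRL has $w>2\delta^{-2}$ and $\gamma<1$. GF has the same properties at $t_0=t_\alpha+T_\delta$. Let $t_1\le\infty$ be the first later time at which $w=\delta^{-2}$. We work between $t_0$ and $t_1$, and write $\tau=t-t_0$ and $s=\tau/\ell$.

Define
$$R=(U_*;V_*),\qquad\Pi=I-u_0u_0^\top/A_{00},\qquad F=R\Pi,\qquad\Sigma=FF^\top.$$
By Lemma B.1, $F$ and $Ru_0=(A_{*0};\hat b)$ are bounded. The equation below is a perturbation of the Riccati equation for full observations (Fukumizu, 1998).

**Lemma B.2.** There are $E=O(\delta)$ and $\Xi=O(\alpha)$ such that
$$\dot\Sigma=(\mathcal D(C)+E)\Sigma+\Sigma(\mathcal D(C)+E)^\top-\Sigma^2+\Xi F^\top+F\Xi^\top.\tag6$$
The eigenvalues of $\Sigma(t_0)$ lie between $\Omega_\delta(\alpha^{1+\rho})$ and $O_\delta(\alpha^{1-\rho})$.

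*Proof.* Let $J=\operatorname{diag}(I_n,-I_n)$, so that $\Delta=u_0u_0^\top-v_0v_0^\top+R^\top JR$. Computing $\Pi\Delta u_0$ and $\Pi\Delta\Pi$ gives
$$\Pi v_0=F^\top\kappa+O(\alpha),\qquad F^\top JF=(\Pi v_0)(\Pi v_0)^\top+O(\alpha),\tag7$$
where $\kappa=JRu_0/w=O(1/w)$.

Differentiating $\Sigma=R\Pi R^\top$ gives $\dot\Sigma=KF^\top+FK^\top$, where
$$K=\mathcal D(\Gamma)F+(h;0)(\Pi v_0)^\top-\frac{Ru_0}{A_{00}}(0;g)^\top F.$$
Let $S=U_*\Pi V_*^\top$ be the upper right block of $\Sigma$. Then
$$\Gamma=C-S+O(1/w),\qquad\mathcal D(S)F=\tfrac12\Sigma F-\tfrac12JF(F^\top JF).\tag8$$
Substituting (7) and (8) yields $K=(\mathcal D(C)+E)F-\frac12\Sigma F+\Xi$, which proves (6).

The entry $\Sigma_{jj}$ is the squared distance of row $j$ of $R$ from the line spanned by $u_0$. The top eigenvector of $W(t_0)$ has a coordinate bounded away from zero at the index of $u_0$. Subtract from row $j$ the multiple of $u_0$ that cancels this eigenvector. This gives $\Sigma_{jj}(t_0)=O_\delta(\lambda_2(W(t_0)))$.

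For the lower bound, (7) and interlacing give
$$\sigma_{2n+1}(Z)\le\sigma_{2n}(Z\Pi)\le(1+|\kappa|)\sigma_{2n}(F)+O(\alpha).$$
Both bounds now follow from Lemma A.1 and $\rho<1$. ∎

**Lemma B.3.** We have $\Sigma=\begin{bmatrix}S'&S'\\S'&S'\end{bmatrix}+O(\sqrt\delta)$ and $\Gamma=C-S'+O(\sqrt\delta)$, where $S'$ is diagonal, $0\le S'_{ii}\le c_i$, and
$$S'_{ii}=0\ \text{ for }s\le\frac{1-\rho}{2c_i}-O(\delta),\qquad S'_{ii}=c_i\ \text{ for }s\ge\frac{1+\rho}{2c_i}+O(\delta).$$

*Proof.* The matrix $\mathcal D(C)$ has distinct eigenvalues $d_j=\pm c_i$, with eigenvectors $(e_i;\pm e_i)/\sqrt2$. List the positive ones first. Apply Lemma A.2 and set $\hat\Sigma=T^{-1}\Sigma T^{-\top}$. Since $\hat\Sigma$ is bounded, (6) and Young's inequality give
$$\frac{d\hat\Sigma}{dt}=\Lambda\hat\Sigma+\hat\Sigma\Lambda-\hat\Sigma^2+\mathcal R,\qquad\pm\mathcal R\preceq O(\delta)\hat\Sigma+O_\delta(\alpha^2)I.$$
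Thus $p_j=\hat\Sigma_{jj}$ satisfies $\dot p_j\le(2d_j+O(\delta))p_j-p_j^2+O_\delta(\alpha^2)$. For $i\le n<j$ we obtain
$$p_j=O_\delta(\alpha^{1-\rho}),\qquad p_i\le\min\left\{2c_i+O(\delta),\ O_\delta(\alpha^{1-\rho})e^{(2c_i+O(\delta))\tau}\right\}.\tag9$$

Let $\hat\Sigma_+$ and $\hat\Sigma_-$ be the two diagonal $n\times n$ blocks, and let $N=\hat\Sigma_+^{-1}$. The leading block of $\hat\Sigma^2$ is at most $\hat\Sigma_+^2+\|\hat\Sigma_-\|\hat\Sigma_+$, and $\|\hat\Sigma_-\|=o(1)$ by (9). Therefore
$$\dot N\preceq-\Lambda_+N-N\Lambda_++I+O(\delta)N+O_\delta(\alpha^2)N^2.$$
While $\operatorname{Tr}N\le\alpha^{-(3+\rho)/2}$, the last term is at most $\delta N$. Taking diagonal entries gives
$$N_{ii}\le\frac1{2c_i-O(\delta)}+O_\delta(\alpha^{-1-\rho})e^{-(2c_i-O(\delta))\tau}.\tag{10}$$
In particular, the condition on $\operatorname{Tr}N$ never fails.

Before the $i$-th window in the statement, (9) shows that row $i$ of $\hat\Sigma$ is $o(1)$. After that window, (9) and (10) show that $p_i$ and $1/N_{ii}\le p_i$ both equal $2c_i+O(\delta)$. The inequality $1/N_{ii}\le p_i-\hat\Sigma_{ij}^2/p_j$ then gives $\hat\Sigma_{ij}=O(\sqrt\delta)$ for $j\le n$, $j\neq i$.

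The windows are disjoint by Assumption 5.1(b), so every off-diagonal entry is $O(\sqrt\delta)$. Transforming back and using (8) proves the lemma. ∎

Integrating (4) with Lemma B.3 gives, for bounded $s$ and $t\le t_1$,
$$\psi^-(s)-O(\sqrt\delta)\le H/\ell\le\psi^+(s)+O(\sqrt\delta).\tag{11}$$
In both cases of the theorem, $\psi^->0$ near zero, which means $m_1<0$. So $H$ increases for $s\le(1-\rho)/(4c_1)$. Together with (11), this shows that if $\psi^->0$ on $(0,\bar s]$, then $t_1>t_0+\bar s\ell$ for small $\delta$.

### B.3 Proof for Case (i)

Take $\bar s=1+(1+\rho)/(2c_n)$. From $s=\bar s$ until $t_1$, Lemma B.3 gives $U_*\Pi U_*^\top=C+O(\sqrt\delta)$. This matrix is the Schur complement of $A_{00}$ in $A$, and $A_{*0}/A_{00}$ is small. Hence $A\succeq\frac{c_n}2I$, and
$$-\tfrac d{dt}\tfrac12\|G\|_F^2\ge\operatorname{Tr}(G^\top AG)\ge\tfrac{c_n}2\|G\|_F^2.$$
Thus $G$ decays exponentially. By Lemma B.1, $H$ changes by only $O(1)$ after $\bar s$.

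It follows that $t_1=\infty$, that $Z$ is bounded, and that $\dot Z$ is integrable. So GF converges to a completion. Letting $\delta\to0$ in (11) gives the bounds on $w_\alpha$. Finally, $Y(w)^{-1}\to\operatorname{diag}(0,C^{-1})$ as $|w|\to\infty$, so
$$\sigma_{n+1}(Y(w))\to c_n.\tag{12}$$
This proves case (i). ∎

### B.4 Proof for Case (ii)

Let $s_1=(1+\rho)/(2c_{n-1})$. After $s_1$, only the last summand of $\psi^+$ changes. The hypotheses therefore force $\pi_n>0$, and $\psi^+$ reaches its final value at $(1-\rho)/(2c_n)$. Choose
$$s_1<s_2<s_3<\frac{1-\rho}{2c_n},\qquad\psi^->0\text{ on }(0,s_2],\qquad\psi^+(s_3)<0.$$
Fix a small $\delta$. By (11), $w$ reaches $\Omega(\sqrt\ell)$, and $t_0+s_2\ell<t_1<t_0+s_3\ell$.

**The state on return.** The matrices $Z(t_1)$ are bounded as $\alpha\to0$. Let $\bar Z$ be any limit point. It is balanced, meaning that $\Delta=0$.

At $t_1$, (9) shows that all $p_j$ with $j\ge n$ tend to zero. Hence $F$ is within $o(1)$ of rank $n-1$. By (7), $\operatorname{rank}\bar Z\le n$.

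At $s=(s_1+s_2)/2$, Lemma B.3 with any smaller parameter $\delta'$ gives $\|G\|_F=c_n+O(\sqrt{\delta'})$. Changing the parameter shifts $t_0$ by a constant, so this time precedes $t_1$ for small $\alpha$. Since the loss decreases, $\|G\|_F\le c_n$ at $\bar Z$.

**Every critical point with $\|G\|_F\le c_n$ has $G=0$.** At a critical point, $G^\top X=0$ and $GX^\top=0$. Thus the singular value decompositions of $X$ and $G$ combine into one of $X+G=Y(w)$. Interlacing gives $\sigma_n(Y(w))\ge c_n$, so $G$ has rank at most one.

Suppose $G=\sigma pq^\top$ with unit vectors $p,q$ and $\sigma>0$. Since $G_{00}=0$, either $p_0=0$ or $q_0=0$. In the first case,
$$\sigma^2=|Y(w)^\top p|^2=(a^\top p_*)^2+|Cp_*|^2>c_n^2,$$
because $a_n\ne0$ and $c_{n-1}>c_n$. This is a contradiction. The second case is the same, using $b_n\ne0$.

**Convergence.** It follows that the flow from $\bar Z$ has $\|G\|_F<c_n$ at all positive times. Its rank stays at most $n$, so $\|G\|_F\ge\sigma_{n+1}(Y(w))$. By (12), $w$ stays bounded, and by balancedness so does $Z$.

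By (Ł1), this flow converges to a critical point, which must have $G=0$. Its product is a completion of rank at most $n$, and hence equals $Y$. Continuous dependence on finite time intervals and (Ł2) now show that GF converges, with $X(\infty)\to Y$ along the chosen subsequence. The limit point $\bar Z$ was arbitrary, which proves case (ii). ∎

## C Proof for Theorem 5.3

Let $\nu=\|C\|_F$. Write a rank-one iterate as $X=uv^\top$, with $u=(x;y)$ and $v=(\xi;\zeta)$. Then $w=x\xi$, $\hat a=\xi y$ and $\hat b=x\zeta$.

**Lemma C.1.** Every rank-one critical point has $\|X_{**}\|_F\le\nu$. If also $w>0$ and $|\hat a|,|\hat b|\ge2\nu$, then $m_1>0$.

*Proof.* The critical point equations are
$$g^\top\zeta=h^\top y=0,\qquad\xi h=-\Gamma\zeta,\qquad xg=-\Gamma^\top y.$$
They imply $y^\top\Gamma\zeta=0$, and so $\|\Gamma\|_F^2+\|X_{**}\|_F^2=\nu^2$.

If $w>0$, then $h=-\Gamma\hat b/w$, $g=-\Gamma^\top\hat a/w$ and $C=\Gamma+\hat a\hat b^\top/w$. Expanding $m_1=(\hat a+h)^\top C(\hat b+g)$ gives
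$$wm_1=|\hat a|^2|\hat b|^2-|\Gamma\hat b|^2-|\Gamma^\top\hat a|^2+w\,h^\top\Gamma g.$$
The last term has modulus at most $\nu^3|\hat a||\hat b|/w\le\nu^4$. Hence
$$wm_1\ge(|\hat a|^2-\nu^2)(|\hat b|^2-\nu^2)-2\nu^4>0.\qquad∎$$

We first study the data with $m_1=0$.

**The initial sign.** We have $\mu_1\ge|a|>c_1$. Eliminate $(y,\zeta)$ from $\mu_1I-Q_0$. The resulting $2\times2$ Schur complement is singular and positive semidefinite. Its off-diagonal entry is
$$-\sum_i\frac{\pi_ic_i}{\mu_1^2-c_i^2}=-\sum_{j\text{ odd}}m_j\mu_1^{-j-1}<0.$$
Its kernel is therefore spanned by a positive vector. So $\mu_1$ is simple, and by Lemma A.1 we may assume $x,\xi>0$ for all very negative $t$.

**The sign persists.** With $r=|u|^2=|v|^2$, the flow is
$$\dot x=b^\top\zeta-|\zeta|^2x,\qquad\dot\xi=a^\top y-|y|^2\xi,$$
$$\dot y=\xi a+C\zeta-ry,\qquad\dot\zeta=xb+Cy-r\zeta.$$
Since $\mu_1>c_1$, we can integrate the last two equations from $-\infty$:
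$$b^\top\zeta(t)=\int_{-\infty}^te^{-\int_s^tr}\Big[x(s)\sum_ib_i^2\cosh\big(c_i(t-s)\big)+\xi(s)\sum_i\pi_i\sinh\big(c_i(t-s)\big)\Big]ds.$$
The second sum is nonnegative, because its Taylor coefficients are positive multiples of the odd moments. While $x,\xi>0$, we therefore have
$$\dot x\ge|b|^2\chi-|\zeta|^2x,\qquad\dot\chi=x-r\chi,\qquad\chi(t):=\int_{-\infty}^te^{-\int_s^tr}x(s)\,ds>0.\tag{13}$$
The analogous inequality holds for $\xi$. Thus $x$ and $\xi$ remain positive for all time.

**The trajectory diverges.** Otherwise it converges to a critical point, by (Ł1). Suppose $r|\zeta|^2<|b|^2$ at the limit. The coefficient matrix in (13) then tends to a matrix with positive off-diagonal entries and negative determinant. This matrix has a positive eigenvalue with a positive left eigenvector. So a positive combination of $x$ and $\chi$ grows exponentially. This is impossible, since $x$ is bounded and $\dot\chi\le x$.

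Hence the limit satisfies
$$|b|^2\le r|\zeta|^2=|\hat b|^2+\|X_{**}\|_F^2\le|\hat b|^2+\nu^2.$$
So $|\hat b|>2\nu$, and likewise $|\hat a|>2\nu$. In particular $x,\xi\neq0$ at the limit, so $w>0$. This contradicts Lemma C.1.

All observed entries are bounded, so $w\to+\infty$ and $X_{**}=\hat a\hat b^\top/w\to0$. By Lemma B.1, $g,h\to0$. Thus $\|G\|_F\to\nu$.

**Perturbation.** Choose a finite time at which
$$w>0,\qquad\|G\|_F<\min(|a|,|b|)-2\nu.$$
By Lemma A.1, these inequalities hold at that time for all nearby data. For each such data point, they also hold on the time-shifted trajectory from $\epsilon\bar v\bar v^\top$ when $\epsilon$ is small.

The loss decreases, so $|\hat a|,|\hat b|>2\nu$ from then on. Hence $x$ and $\xi$ cannot vanish, and $w$ stays positive. If $m_1<0$, Lemma C.1 excludes convergence, and (Ł1) gives $w\to+\infty$. ∎

## D Proof for Theorem 6.1

Notation in this appendix is independent of Appendices B and C. After permuting coordinates and changing signs, the entries of $Q_0$ at $(0,1)$, $(0,2)$, $(1,2)$ are scalars $a,b,-c$ with $0<c<\min(a,b)$. Put $r=-Q_{12}=c+W_{12}$, so that $f=Q_{01}^2+Q_{02}^2+r^2$. With $J=\operatorname{diag}(1,-1,-1)$, every $u=(x,y,z)$ satisfies
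$$u^\top JQu=2ryz.\tag{14}$$

Let $\lambda=\lambda_1\ge\lambda_2\ge\lambda_3$ be the eigenvalues of $M$, with unit eigenvectors $v=v_1,v_2,v_3$. Let $\Pi=I-vv^\top$ and $\varepsilon=\alpha^{1/P}$. Set $T_\alpha=\ell$ if $L=2$, and $T_\alpha=\varepsilon^{1-P}$ otherwise.

### D.1 Basic Identities

The vector field $\dot M=QM^P+M^PQ$ is locally Lipschitz on the positive semidefinite cone (Li et al., 2021, Lemma I.4). First-order perturbation theory gives $|\dot\lambda_2|\le2\|Q\|\lambda_2^P$ almost everywhere. When $\lambda_2\le\lambda/2$, it also gives $\dot\lambda=2\lambda^Pv^\top Qv$ and
$$\dot v=\sum_{j\ge2}\frac{\lambda^P+\lambda_j^P}{\lambda-\lambda_j}(v_j^\top Qv)v_j=\lambda^{P-1}\big(\Pi Qv+O(|Qv|\lambda_2/\lambda)\big).\tag{15}$$

Since $Q$ is a traceless symmetric $3\times3$ matrix, $|Qv_3|^2\le\frac23\|Q\|_F^2$. Keeping the first and last terms of (2), we get
$$\gamma^2:=-\dot f\ge2\sum_j\lambda_j^{L-1}|Qv_j|^2\ge\lambda_2^{L-1}f.\tag{16}$$
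The observed entries of $W$ are bounded, so
$$\tfrac d{dt}\operatorname{Tr}M=2\langle Q,W\rangle=O(\|Q\|).\tag{17}$$
Finally, $\operatorname{Tr}Q=0$ implies that $\det M$ is conserved if $L=2$, and that $\operatorname{Tr}M^{1-P}$ is conserved if $L\ge3$. Together with (17), this shows that $M$ exists and is positive definite for all $t\ge0$.

### D.2 GLRL Diverges

Let $\mathcal K=\{(x,y,z):y,z>0,\ x>\sqrt{y^2+z^2}\}$. Put $(d_0,d_1,d_2)=(ab/c,\,ac/b,\,bc/a)$ and $p=(\sqrt{d_0},-\sqrt{d_1},-\sqrt{d_2})$. Then $Q_0=\operatorname{diag}(d)-pp^\top$ and $d_0>\max(d_1,d_2)$.

The equation $\sum_id_i/(d_i-\mu)=1$ has a root between $\max(d_1,d_2)$ and $d_0$. By interlacing, this root is the simple top eigenvalue $\mu_1$. Its eigenvector $(\operatorname{diag}(d)-\mu_1I)^{-1}p$ is positive. By (14), $\mu_1\bar v^\top J\bar v>0$, so $\bar v\in\mathcal K$.

A rank-one solution $M=uu^\top$ satisfies $\dot u=|u|^{L-2}Qu$. In $\mathcal K$ we have $r>0$, so $u^\top Ju$ strictly increases by (14). At a boundary point with $y=0$ and $u^\top Ju>0$, we have $\dot y=|u|^{L-2}(ax-cz)>0$. The case $z=0$ is similar. Hence $\mathcal K$ is forward invariant.

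The same calculations show that the closure of $\mathcal K$ contains no equilibrium with $u^\top Ju>0$. Every finite accumulation point is an equilibrium, because $f$ strictly decreases elsewhere. So every trajectory in $\mathcal K$ has $|u|\to\infty$.

Then $W_{00}\to\infty$ while $W_{01},W_{02}$ stay bounded. Thus $v\to e_0$ and $W_{12}\to0$. By (16), $Qv\to0$ along a sequence of times. Since $f$ is monotone, $f\to c^2$.

### D.3 GF Reaches the Cone

It suffices to prove the theorem along a subsequence of any given sequence $\alpha\to0$. We claim that, along a subsequence, there are times at which $M\to uu^\top$ with $u\in\mathcal K$ and
$$\lambda_2=O(\alpha^{1-\mu_2/\mu_1})\ \text{ if }L=2,\qquad\lambda_2=O(\varepsilon)\ \text{ if }L\ge3.\tag{18}$$
For $L=2$ this follows from Lemma A.1.

Let $L\ge3$. As $\alpha\to0$, the function $s\mapsto M(\varepsilon^{1-P}s)/\varepsilon$ converges, before blow-up, to the solution with $Q$ replaced by $Q_0$. That solution has the eigenvectors of $Q_0$, and eigenvalues $(1-2(P-1)\mu_js)^{-1/(P-1)}$. The first eigenvalue blows up while the others stay bounded. So for any large $K$ and small $\alpha$, GF reaches a state with $\lambda=K\varepsilon$, $\lambda_2\le K_0\varepsilon$ and $v=\bar v+o(1)$. Here $K_0$ is independent of $K$.

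Choose $0<\theta<\min(\mu_1-\mu_2,\mu_1/4)$ so that every unit vector with $v^\top Q_0v\ge\mu_1-\theta$ lies in $\pm\mathcal K$. Continue until $\lambda$ reaches a small constant $\delta_0$, or $\lambda_2=2K_0\varepsilon$, or $v^\top Q_0v=\mu_1-\theta$.

During this stage $\dot\lambda\ge\mu_1\lambda^P$, so it lasts $O((K\varepsilon)^{1-P})$. The change in $\lambda_2^{1-P}$ obeys the same bound, which excludes the second event for large $K$. By (15),
$$\tfrac d{dt}v^\top Q_0v=2\lambda^{P-1}\big(|\Pi Q_0v|^2+O(K^{-1}+\delta_0)\big).$$
This is positive on the level $\mu_1-\theta$ when $K^{-1}$ and $\delta_0$ are small, which excludes the third event. So the stage ends with $\lambda=\delta_0$, and compactness proves the claim.

### D.4 The Final Stage

A positive semidefinite matrix of rank at most one has $W_{01}W_{02}W_{12}\ge0$, and hence $f\ge c^2$. Comparing $W$ with its top component gives
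$$\lambda_2^P\ge c-\sqrt f.\tag{19}$$

Suppose that $\lambda_2=\delta$ and $f\le c^2+\eta$ at some time. Then $\lambda_2\ge\delta/2$ for a further time $\Omega_\delta(1)$. By (16), $f$ decreases in that time by a factor depending only on $\delta$ and the data. Choose $\eta=\eta(\delta)\le\delta$ so small that the resulting bound on $f$ is below $c^2$.

From then on, (19) bounds $\lambda_2$ from below, and (16) gives exponential decay of $f$. By (17), $\operatorname{Tr}M$ changes by $O_\delta(1)$ over all the remaining time. So $M$ is bounded, $\dot M$ is integrable, and $W$ converges to a completion.

### D.5 The Plateau

Fix a small $\delta$. By D.2, D.3 and continuous dependence, there is a time $t_0$ at which $f\le c^2+\eta(\delta)$, $\lambda\ge4/\delta$, and $v$ is close to $e_0$. The bounds (18) still hold, with constants depending on $\delta$. Let $t_1$ be the first later time at which $\lambda_2=\delta$ or $\lambda=1/\delta$. Write $\tau=t-t_0$ and $v=(x,y,z)$.

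Until $t_1$, we have $W=\lambda^Pvv^\top+O(\delta)$. Boundedness of $W_{01},W_{02}$ and continuity of $v$ give $y,z=O(\lambda^{-P})$. Hence $r=c+O(\delta)$, and the bound on $f$ gives
$$Q_{01},Q_{02}=O(\sqrt\delta),\qquad\lambda^Py=a+O(\sqrt\delta),\qquad\lambda^Pz=b+O(\sqrt\delta).$$

**Growth.** Let $E=\lambda\,v^\top Jv=\lambda(1-O(\delta))$. Using (14), (15) and $|\Pi Jv|=O(\lambda^{-P})$, we get $\dot E=4r\lambda^Pyz+O(|Qv|/\lambda)$. By (16), $|Qv|\le\gamma\lambda^{1/2-P}$. Therefore
$$\tfrac d{dt}E^{P+1}=4(P+1)abc+O(\sqrt\delta)+O(\gamma).$$
Cauchy–Schwarz gives $\int_{t_0}^t\gamma=O(\sqrt\tau)$. It follows that $\lambda$ stays above $1/\delta$, and that
$$\lambda^{P+1}=\Theta\big(\lambda(t_0)^{P+1}+\tau\big).\tag{20}$$

**Duration.** By (18) and $|\dot\lambda_2|=O(\lambda_2^P)$, we have $t_1-t_0=\Omega_\delta(T_\alpha)$.

For the upper bound, choose an orthonormal frame $R(t_0)=[e_1,e_2]+O(\delta)$ of $v^\perp$, and transport it by $\dot R=-v\dot v^\top R$. It remains an orthonormal frame of $v^\perp$. By (15), (20) and Cauchy–Schwarz, the total change in its last two rows is
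$$O\Big(\int\gamma\lambda^{-P-1/2}\Big)=O\big(\lambda(t_0)^{-P/2}\big)=O(\sqrt\delta).$$
Thus $\tilde Q=R^\top QR=-cS+O(\sqrt\delta)$, where $S=\begin{bmatrix}0&1\\1&0\end{bmatrix}$.

The matrix $N=R^\top MR$ satisfies $\dot N=\tilde QN^P+N^P\tilde Q$. So $\varphi=-\operatorname{Tr}(SN)$ satisfies
$$|\varphi|\le\lambda_2\le\delta,\qquad\dot\varphi\ge c\operatorname{Tr}N^P\ge c\lambda_2^P.$$

The conserved quantities give a lower bound $\lambda_2\ge\beta$. For $L\ge3$, conservation of $\operatorname{Tr}M^{1-P}$ gives $\beta=\Omega(\varepsilon)$. For $L=2$, we have $\lambda\lambda_2^2\ge\det M=\Omega(\alpha^3)$, so (20) gives $\beta=\Omega_\delta(\alpha^2)$ while $\tau\le1/\alpha$. In both cases,
$$t_1-t_0\le\int_{-\delta}^{\delta}\frac{d\varphi}{c\max(|\varphi|,\beta)^P}=O_\delta(T_\alpha).$$

**Conclusion.** We have shown that $\lambda_2(t_1)=\delta$ and $\lambda(t_1)=\Theta(T_\alpha^{1/(P+1)})$, where $\delta$ is now fixed. By D.4, GF converges to a completion, and
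$$\|W(t)\|_F=\Theta\big(T_\alpha^{P/(P+1)}\big)\qquad\text{for all }t\ge t_1.$$
This is $\Theta(\sqrt\ell)$ for $L=2$ and $\Theta(\alpha^{-(L-2)/(L+2)})$ for $L\ge3$. Finally, (19) at $t_1$ and monotonicity give $f\ge(c-\delta)^2>c^2/2$ at all earlier times. ∎
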